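# Near-optimal dimension-free rates for quadratically regularized optimal transport from inexact row and column sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for discrete, quadratically regularized optimal transport that see the cost only through dual gradients, i.e. through row and column sums of the current plan. The four algorithms of Lorenz and Mahler are of this kind, and the standard bound for acceleration is $O(T^{-2})$ after $T$ gradients. We determine the best error that can be guaranteed independently of the problem size. Suppose that the cost is nonnegative, the optimal potentials are bounded by one, the regularization parameter is $\gamma\le1/2$, and the gradients have a positive, polynomially small tolerance. Then the optimal error in the dual objective, scaled by $\gamma$, is $\min\{T^{-3},\gamma/T\}$ up to powers of $\log(T/\gamma)$. The lower bound holds for all randomized methods. With exact gradients, it still holds for methods that treat indistinguishable rows and columns alike. The upper bounds are attained by deterministic methods. Only gradient evaluations are counted.

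## 1 Introduction

Let $\Omega_1=\{1,\dots,N\}$, $\Omega_2=\{1,\dots,M\}$ and $\Omega=\Omega_1\times\Omega_2$. Integrals over these sets are taken with respect to the uniform probability measure. Given positive probability densities $\mu_i$ on $\Omega_i$, a cost $c:\Omega\to[0,\infty)$ and $\gamma>0$, the quadratically regularized transport problem is
$$\min_{\pi\ge0}\ \int c\,\pi+\frac\gamma2\int\pi^2,\tag{P}$$
where $\pi$ has row means $\mu_1$ and column means $\mu_2$. This is the case $\Phi(t)=t^2/2$ of the Orlicz-space regularization of Lorenz and Mahler [11], and it is valued for its sparse plans [2, 12]. The solution is $(\alpha\oplus\beta-c)_+/\gamma$, where the potentials solve
$$\min_{\alpha,\beta}\ F(\alpha,\beta):=\frac12\int(\alpha\oplus\beta-c)_+^2-\gamma\int\alpha\mu_1-\gamma\int\beta\mu_2.\tag{P*}$$
The value of (P) is $-\min F/\gamma$. For marginals given as probability vectors, the objective and the parameter of [11, Section 4] are $NM\,F$ and $NM\gamma$.

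Four methods for (P\*) are proposed in [11]: cyclic projection, gradient descent, a fixed point iteration and Nesterov's method. Each needs only row and column sums of $(\alpha\oplus\beta-c)_+$, and Nesterov's method is eventually the fastest in the experiments there. Rates of order $T^{-2}$ for accelerated methods are given in [14]. Linear convergence has been shown in [6, 7], with constants that depend on the geometry of the marginals and the regularity of the cost. Without such hypotheses we know of no dimension-free rate better than $T^{-2}$, which is optimal for general smooth convex functions [13].

We ask how far any method based on row and column sums can go. For bounded potentials and slightly inexact sums, the answer is $\min\{T^{-3},\gamma/T\}$ up to logarithms. Thus, to reach a small accuracy $\varepsilon$ in the dual objective $-F/\gamma$ for all problem sizes, about
$$\min\{\varepsilon^{-1},(\gamma\varepsilon)^{-1/3}\}$$
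gradients are necessary and sufficient. Nesterov's method needs order $(\gamma\varepsilon)^{-1/2}$. For $\gamma=\varepsilon$ the two counts are $\varepsilon^{-2/3}$ and $\varepsilon^{-1}$. The cube has the same origin as the exponent $2/3$ in the flow bound of Even and Tarjan [5]: two consecutive layers of a chain of $T$ equal layers are joined by only a fraction $T^{-2}$ of all pairs.

The closest result in spirit is that of Karmarkar, O'Carroll and Sidford [10], who beat the classical rate for matrix games by learning the matrix during the optimization. We borrow their idea of charging unsuccessful steps to the improvement of a model. In (P\*) the Hessian changes with the support of the plan, and much of our work consists of reducing to a fixed matrix. The term $\varepsilon^{-1}$ is a counterpart of the bound of [9] for unregularized transport. That bound uses Sherman's area convexity [15] and exponential kernels, and it depends logarithmically on the size.

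Section 2 fixes the oracle model. Section 3 states the main theorem and proves the lower bound. Section 4 constructs two methods that together match it up to logarithms.

## 2 Dual Gradients & Oracles

For $u=(\alpha,\beta)\in\mathbb R^{N+M}$ we use the inner product $\langle u,u'\rangle=\int\alpha\alpha'+\int\beta\beta'$, its norm $\|\cdot\|$, and $\|u\|_X^2=\langle Xu,u\rangle$. Products of vectors, and of functions on $\Omega$, are entrywise. A vector also denotes the corresponding diagonal operator.

Put $Su=\alpha\oplus\beta$, so that the adjoint $S^*$ returns row and column means. Note that $(Su)^2\le2S(u^2)$ and $\int(Su)^2\le2\|u\|^2$. Further, let
$$\mu=(\mu_1,\mu_2),\qquad e=(\mathbf 1,0),\qquad K=[-1,1]^{N+M},\qquad\psi(r)=\tfrac12r_+^2 .$$
Then $\nabla F(u)=S^*(Su-c)_+-\gamma\mu$. All constants in $O(\cdot)$ are absolute.

**Assumption 2.1.** We have $0<\gamma\le1/2$ and $c\ge0$, and $F$ has a minimizer $u^*\in K$.

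By the next lemma this is a normalization. It is achieved by dividing $c$, $\gamma$ and $u$ by $2R$, which divides $F$ by $4R^2$.

**Lemma 2.2.** *For $c\ge0$ and any $\gamma>0$ there is a minimizer with $\|u^*\|_\infty\le R:=\max c+\gamma\max\mu_1\max\mu_2$.*

*Proof.* A minimizer exists by duality for quadratic programs. Shift it so that $\max\alpha=\max\beta=:A$, attained at $i_0$ and $j_0$, and put $t=Su^*-c$. If $t_{ij}>0$, then $\alpha_i+\beta_j>0$. Every row and column contains such an entry, so $u^*>-A$. For these entries we also have
$$2A\le(A+\beta_j)+(\alpha_i+A)\le2\max c+(t_{i_0j})_++(t_{ij_0})_+ .$$
Integrating against the plan $t_+/\gamma$ gives $A\le R$. ∎

From now on Assumption 2.1 is in force. Write $E=F-F(u^*)$ and $t^*=Su^*-c$. Then $\gamma\mu=S^*t^*_+\le2$ and $E(0)\le2\gamma$. Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ be the Bregman divergence, and let $r_-=\max\{-r,0\}$. With $t=Su-c$,
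$$E(u)=\int D_\psi(t,t^*),\qquad D_\psi(r,r')=\tfrac12(r_+-r'_+)^2+r'_+r_- .\tag{2.1}$$
Since $\langle\nabla F(u),e\rangle=\int(t_+-t_+^*)$ and $\psi''\le1$, it follows that
$$\int|t_+-t^*_+|\le\sqrt{2E(u)},\qquad E(u+re)\le2E(u)+r^2\quad(r\in\mathbb R).\tag{2.2}$$

**Definition 2.3 (Oracles and methods).**

1. An *$\eta$-oracle* answers each query $u\in\mathbb R^{N+M}$ with a vector within $\eta$ of $\nabla F(u)$ in the maximum norm. The answer may depend on earlier queries.
2. A *method* knows $N,M,\gamma,\mu,\eta$ but not $c$. It makes at most $T$ adaptive, possibly randomized queries and outputs a vector. Its other computations are exact and are not counted.
3. A method is *symmetric* if the following holds. Whenever two rows, or two columns, have the same marginal and the same entries in all previous answers, they receive the same value in the next query or in the output.

Weighted sums cost only a logarithmic factor.

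**Lemma 2.4.** *Let $0<\eta\le1/2$, $\|u\|_\infty\le7$ and $\|h\|_\infty\le2$. Then $O(\log(1/\eta))$ queries determine $S^*[(Sh)(Su-c)_+]$ up to $O(\eta)$ in the maximum norm.*

*Proof.* We treat the row means; columns are analogous. Let $h=(h_1,h_2)$. The weight $h_1$ factors out of the mean. For a weight $\mathbf 1_B$ with $B\subset\Omega_2$, replace $\beta_j$ by $-7$ for $j\notin B$. This annihilates those columns, because $c\ge0$. Finally, write $h_2=-2+\sum_{l\ge0}2^{1-l}\mathbf 1_{B_l}$ and truncate after $O(\log(1/\eta))$ terms, using $(Su-c)_+\le14$. ∎

## 3 Complexity of the Dual Problem

**Theorem 3.1.** *Let $T\ge2$ and $0<\gamma\le1/2$, and put $L=4T+6$. Within the class of problems satisfying Assumption 2.1, of arbitrary size, the following holds.*

1. *For every $\eta>0$ and every randomized method there are a problem and an $\eta$-oracle for which the output $u$ satisfies*
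$$\mathbb E\,E(u)\ge2^{-9}\min\{L^{-3},\gamma/L\}.$$
*For symmetric methods this also holds with exact gradients and $N=M=2L$. In both cases $0\le c\le2$ and $\mu\le2$, and the marginals are uniform if $\gamma\le1/(2L)$.*
2. *If $\eta\le\gamma T^{-3}$, a deterministic method achieves $E(u)=O(\gamma T^{-1}\log^3(T/\gamma))$ with every $\eta$-oracle.*
3. *If $\eta\le T^{-7}$, a deterministic method achieves $E(u)=O(T^{-3}\log^{15}T)$ with every $\eta$-oracle.*

**Example 3.2.** Nesterov's method does not attain these rates. For $N=M$, Algorithm 4 of [11] takes steps $-\frac12\nabla F$ with momentum in $[0,1]$. Put $\sigma=\min\{\gamma,1/(2T^2)\}$ and split the rows and the columns into halves of types 0 and 1. Let $\gamma\mu$ be $2\gamma-\sigma$ on type 0 and $\sigma$ on type 1. Let $c(0,0)=0$ and $c(1,1)=1$. Choose the other costs at least 2, and so large that their plan entries vanish for $T$ steps.

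The optimal potentials are $2\gamma-\sigma$ on type 0 and $\frac12+\sigma$ on type 1. Starting from zero, the sum of the two type 1 potentials grows by at most $k\sigma$ in step $k$, so it stays at most $1/2$. By (2.1), the error after $T$ steps is at least $\sigma/4$.

**Remark 3.3.** The theorem gives no lower bound for methods that both use exact gradients and break symmetry. The method in part 2 needs $O(N+M)$ additional operations per query. The method in part 3 solves auxiliary convex problems over matrices, so its bound concerns queries and not running time.

### 3.1 Lower Bound for Inexact Gradients

We use a chain, as in the classical bounds [13]. It is hidden by a random partition, a device known from submodular optimization [16].

*Proof of part 1 for $\eta>0$.* Let $N=M$ be a multiple of $2L$. A fixed half of the rows has type 0. The others are split uniformly at random into $L$ equal blocks of types $1,\dots,L$. The columns are split independently in the same way.

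Put $\kappa=1/(2L)$ and $\tau=\min\{\gamma L,1/2\}$. The cost depends only on the types. We set $c(0,0)=0$ and
$$c(l,l)=\tfrac12\quad(1\le l\le L),\qquad c(l+1,l)=\tfrac12+\kappa\quad(1\le l<L),\qquad c(1,L)=\kappa.\tag{3.1}$$
All other costs are 2. Let $\gamma\mu$ be $2\gamma-\tau/L$ on type 0 and $\tau/L$ elsewhere. The potentials
$$\alpha_0=\beta_0=2\gamma-\tau/L,\qquad\alpha_l=l\kappa,\qquad\beta_l=\tfrac12+\tau-l\kappa\qquad(l\ge1)$$
lie in $K$. They give $t^*=\tau$ on the pairs (3.1), and $t^*\le0$ where $c=2$. Every nonzero row or column type occurs in exactly two of the pairs (3.1). Hence the gradient vanishes, and Assumption 2.1 holds.

For $k\ge1$ let $I_k=\{k+1,\dots,L-k\}$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the blocks with types outside $I_k$, and call all other indices *hidden at time $k$*. Fix the random seed of the method. We define ideal answers so that the $k$-th query is $\mathcal F_k$-measurable, which is clear for $k=1$.

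Let $(\alpha,\beta)$ be the $k$-th query. For a row $i$ of type $l$, the row mean is a weighted sum, over column types $l'$, of the means of
$$j\mapsto(\alpha_i+\beta_j-c(l,l'))_+$$
over block $l'$. In the ideal answer, for each $l'\in I_k$, we average this function over all hidden columns instead. Column means are modified likewise.

If $l\in I_{k+1}$, then $c(l,l')=2$ for $l'\notin I_k$, and the costs for $l'\in I_k$ are a permutation of $\frac12,\frac12+\kappa,2,\dots,2$. So the ideal answer for row $i$ does not depend on which type in $I_{k+1}$ it has. The same holds for columns. Thus the answer, and with it the next query, is $\mathcal F_{k+1}$-measurable. The output $u$ of the ideal run is $\mathcal F_{T+1}$-measurable.

Next we bound the error of the ideal answers. The hidden blocks have equal size, so this error is unchanged if $(\alpha_i+\beta_j-2)_+$ is subtracted from every function being averaged. The resulting functions have values in $[0,2]$. Each is determined by $\mathcal F_k$, the index $i$ and one of five cost values.

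Given $\mathcal F_k$, each hidden block is a uniformly random subset of the hidden columns of size $N/(2L)$. By Hoeffding's inequality for sampling without replacement [8], its mean differs from the mean over all hidden columns by more than $\eta$ with probability at most $2\exp(-N\eta^2/(4L))$. Counting rows and columns, there are at most $10TNL$ such events. For large $N$, all ideal answers are therefore admissible with probability at least $3/4$. The oracle gives the ideal answer when it is admissible, and the exact gradient otherwise.

It remains to estimate the error of the ideal output. Put
$$\chi_0=\min\{\kappa^2/8,\ \tau\kappa/4\}\ge\tfrac1{32}\min\{L^{-2},\gamma\},\qquad\chi(r)=\min\{D_\psi(r,\tau),\chi_0\}.$$
By (2.1), $\chi(r)=\chi_0$ whenever $|r-\tau|\ge\kappa/2$. Hence $\chi(r)+\chi(r-\kappa)\ge\chi_0$ for all $r$.

There are $L/2$ types $l$ with $l,l+1\in I_{T+1}$. Let $Z$ be the integral of $\chi(Su-c)$ over the corresponding rectangles of types $(l,l)$ and $(l+1,l)$. Each has measure $1/(4L^2)$, so $Z\le\min\{E(u),\chi_0/(4L)\}$. Given $\mathcal F_{T+1}$, a uniformly chosen entry of either rectangle is uniformly distributed over all pairs of a hidden row and a hidden column. The two costs differ by $\kappa$, so
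$$\mathbb EZ\ge\frac L2\cdot\frac{\chi_0}{4L^2}=\frac{\chi_0}{8L}.$$
Discarding the event that some ideal answer is inadmissible loses at most $\chi_0/(16L)$. Thus the actual run has expected error at least $\chi_0/(16L)$. Averaging over the seed and then choosing a partition proves the claim. ∎

### 3.2 Lower Bound for Exact Gradients

*Proof of part 1 for symmetric methods.* Take $N=2L$ above. By induction, the $k$-th query is constant on the rows hidden at time $k$, and also on the hidden columns. The ideal answers are then exact, and the estimate of $Z$ applies. ∎

A method is symmetric if its queries and output lie in the span of $(\mathbf 1,0)$, $(0,\mathbf 1)$ and the previous gradients, however the coefficients are chosen. This covers all four algorithms of [11] started at zero, with any step sizes and momenta.

## 4 Near-Optimal Methods for Quadratic Regularization

Both methods repeat the phase in Algorithm 1. It is a variant of the accelerated scheme of Ene, Nguyen and Vladu [4], in which the metric grows with the movement of each coordinate. This rule keeps the quadratic variation $Q_k$ of every coordinate logarithmic. We exploit that by letting the objective $f_k$ decrease as $Q_k$ grows, so that the decrease pays for its curvature.

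> **Algorithm 1** (one phase)
>
> Input: $n$, $y_0$, $z_0\in K$, a self-adjoint $H\succeq0$, $\delta\in(0,1]$ and $G$. Set $m_0=\delta\mathbf 1$ and $Q_0=0$.
>
> For $k=0,\dots,n-1$:
>
> 1. Set $x_k=((n+k)y_k+z_k)/(n+k+1)$.
> 2. Compute $g_k$ with $\|g_k-n\nabla f_k(x_k)\|\le\zeta$.
> 3. Let $p_k$ denote the minimizer of $\langle g_k,p\rangle+\frac12\|p\|^2_{H+m_k}$ over $K-z_k$. Compute $d_k\in K-z_k$ with $m_k|d_k|\le G$ and $\|d_k-p_k\|\le\zeta$.
> 4. Set $z_{k+1}=z_k+d_k$ and $y_{k+1}=x_k+d_k/(n+k+1)$.
> 5. Set $m_{k+1}=m_k(1+d_k^2/4)$ and $Q_{k+1}=Q_k+d_k^2$.

In both applications the gradients, and the norm of $H$ on $\ell^\infty$, are $O(1)$. We can thus fix $G=O(n)$ such that $\|g_k+Hp\|_\infty\le G$ for $\|p\|_\infty\le2$.

Setting one coordinate of $p_k$ to zero is feasible. The optimality condition therefore gives $m_k|p_k|\le|g_k+Hp_k|\le G$. So the constraints in step 3 define a box containing $p_k$, and any approximation can be clipped to this box without increasing its error.

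**Lemma 4.1.** *We have $Q_k\le4\log_2(1+nG/\delta)$ for $k\le n$. Suppose that the functions $f_k\le f_0$ are convex and differentiable, and that*
$$f_{k+1}(y_{k+1})\le f_k(x_k)+\langle\nabla f_k(x_k),y_{k+1}-x_k\rangle+\tfrac12\|y_{k+1}-x_k\|_H^2\tag{4.1}$$
*for $k<n$. Then for all $v\in K$ and $k\le n$,*
$$(n+k)f_k(y_k)+\sum_{j<k}D_{f_j}(v,x_j)\le nf_0(y_0)+kf_0(v)+\frac{\|v-z_0\|^2_{H+\delta}}{2n}+O(n^2\zeta).$$

*Proof.* Since $|d_k|\le2$, we have $m_{k+1}-m_k\le G/2$ and $d_k^2/4\le\log_2(m_{k+1}/m_k)$. This proves the first claim. It also shows that $P_k=H+m_k$ has norm $O(n^2)$.

Optimality of $p_k$ gives $\langle g_k+P_kp_k,z_k+p_k-v\rangle\le0$. Replacing $p_k$ by $d_k$ and $g_k$ by $n\nabla f_k(x_k)$, we obtain
$$n\langle\nabla f_k(x_k),z_{k+1}-v\rangle\le\tfrac12\|v-z_k\|_{P_k}^2-\tfrac12\|v-z_{k+1}\|_{P_k}^2-\tfrac12\|d_k\|_{P_k}^2+O(n^2\zeta).$$
Because $|v-z_{k+1}|\le2$, we have $\|v-z_{k+1}\|^2_{m_{k+1}-m_k}\le\|d_k\|_{m_k}^2$. Therefore
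$$n\langle\nabla f_k(x_k),z_{k+1}-v\rangle+\tfrac12\|d_k\|_H^2\le\tfrac12\|v-z_k\|_{P_k}^2-\tfrac12\|v-z_{k+1}\|_{P_{k+1}}^2+O(n^2\zeta).$$
On the other hand, $(n+k+1)y_{k+1}=(n+k)y_k+z_{k+1}$. By (4.1) and convexity,
$$\begin{aligned}(n+k+1)f_{k+1}(y_{k+1})\le{}&(n+k)f_k(y_k)+f_0(v)-D_{f_k}(v,x_k)\\&+\langle\nabla f_k(x_k),z_{k+1}-v\rangle+\tfrac1{2n}\|d_k\|_H^2 .\end{aligned}$$
Insert the previous inequality and sum. ∎

To verify (4.1) we will use that $\Delta:=S(y_{k+1}-x_k)$ satisfies
$$|\Delta|\le4/n,\qquad\tfrac12\Delta^2\le S(d_k^2)/n^2.\tag{4.2}$$
For an integer $J$, put $w_l=2^{-l}$ for $1\le l<J$ and $w_J=2^{1-J}$. Then $\sum_{l'\ge l}w_{l'}=2^{1-l}$, and in particular the weights sum to one.

### 4.1 A Method with Rate $\gamma/T$

*Proof of Theorem 3.1, part 2.* Let $2\le n\le T$, and take
$$J=\lceil\log_2(4/\gamma)\rceil,\quad H=\gamma I,\quad\delta=\gamma,\quad q=\max\{16J,\ 4\log_2(1+nG/\gamma)\},\quad s=q/n.$$
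We aim for the error $O(\gamma s)$. Since $E(0)\le2\gamma$, we may assume $s\le1/4$. Define
$$\tilde\psi(r)=\sum_lw_l\,\psi(r-s+ls/J),\qquad f_k(y)=\int\tilde\psi\Big(Sy-c-\frac s{2q}SQ_k\Big)-\gamma\langle\mu,y\rangle-F(u^*).$$
As $0\le SQ_k\le2q$, we have
$$E(y-2se)-2\gamma s\le f_k(y)\le f_0(y)\le E(y).$$
The gradient of $f_k$ is a convex combination of $J$ gradients of $F$, and step 3 is explicit. So we may take $\zeta=O(n\eta)$.

For almost every $r'$ and all $r\ge r'-s/(2J)$,
$$\tilde\psi''(r')\le\frac{8J}s\tilde\psi'(r)+2^{1-J}.\tag{4.3}$$
Indeed, if the left side is nonzero, it equals $2^{1-l}$, where $l$ is the first index with $r'-s+ls/J>0$. If $l<J$, the term $l+1$ gives $\tilde\psi'(r)\ge2^{-l-1}s/(2J)$.

Fix an entry, let $r_0$ be the argument of $\tilde\psi$ in $f_k(x_k)$, and put $\xi=\frac s{2q}S(d_k^2)$. By (4.2) and $q\ge16J$, both $|\Delta|$ and $\xi$ are at most $s/(4J)$, and $\frac12\Delta^2\le\xi s/(8J)$. Convexity and (4.3) with $r=r_0+\Delta-\xi$ give
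$$\tilde\psi(r)\le\tilde\psi(r_0+\Delta)-\xi\tilde\psi'(r)\le\tilde\psi(r_0)+\tilde\psi'(r_0)\Delta+2^{-J}\Delta^2 .$$
Integration yields (4.1).

Lemma 4.1 with $z_0=0$, $v=u^*$ and $k=n$ now shows that
$$E(y_n-2se)\le\tfrac12E(y_0)+O(\gamma s+n^2\eta)=\tfrac12E(y_0)+O(\gamma s).$$
Start the next phase from $y_n-2se$. If $\|y_0\|_\infty\le2$, then $\|y_n\|_\infty\le3/2$, so all starting points remain bounded by 2.

Beginning at zero, $\lceil\log_2n\rceil$ phases give the error $O(\gamma q/n)$, and each phase uses $nJ$ queries. Choose $n=\lfloor T/(J\lceil\log_2T\rceil)\rfloor$. If this is less than 2, output zero. ∎

### 4.2 A Method with Rate $T^{-3}$

Each phase now starts at a point $u\in K$ and works with $t=Su-c$. There are three ingredients.

1. The entries with $t\ge-s$, for a small $s$, define a metric $H$ that stays fixed during the phase. It can be learned with few queries.
2. The other entries are smoothed by dilations about $u$, and their curvature is paid for through $Q_k$. As in iterative refinement [1], a phase only has to remove a fixed fraction of the error.
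3. A shifted copy of $F$ acts as a weak barrier. It keeps $u^*$ close in the metric of the next phase.

Fix a large absolute constant $C_1$, and let $n\le T$ exceed a suitable absolute constant. Put
$$s=\delta=\frac{C_1\log^2n}n,\qquad\theta=\frac1{ns},\qquad J=\lceil\log_2(6/s)\rceil,\qquad q=4\log_2(1+nG/s).$$
Then $J,q=O(\log n)$. We regard the oracle as an $\eta$-oracle with $\eta=n^{-7}$. Until the final count, the constants in $O(\cdot)$ do not depend on $C_1$.

The metric is
$$H=4(S^*aS+sI),\qquad a=\frac{(t+2s)_+-(t+s)_+}s .$$
Note that $\mathbf 1_{\{t\ge-s\}}\le a\le\mathbf 1_{\{t>-2s\}}$, and that $H$ has spectrum in $[4s,12]$. For each entry define
$$b(r)=D_\psi(t+r,t),\qquad\tilde b(r)=\sum_l\frac{w_l}{\rho_l}\,b(\rho_lr),\qquad\rho_l=2+l/J.$$
Since $b$ is convex with $b(0)=0$ and $b''\le1$, we have $b(r)\le\tilde b(r)\le b(3r)/3$ and $\tilde b''\le3$.

Let $W_k=1-SQ_k/(2q)\in[0,1]$ and $b_k=b+W_k(\tilde b-b)$, and put
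$$f_k(y)=E(u)+\langle\nabla F(u),y-u\rangle+\int b_k(S(y-u))+sE(y+4se).$$
With $b$ in place of $b_k$, the first three terms sum to $E(y)$. Hence the $f_k$ are convex and $E\le f_k\le f_0$.

We run Algorithm 1 with $y_0=z_0=u$ and return
$$u'=\frac1n\sum_{k=1}^ny_k.$$
All points $x_k$, $y_k$ and $u'$ lie in $K$.

**Lemma 4.2.** *These functions satisfy (4.1).*

*Proof.* First consider an entry with $t<-s$. Then $b(r)=\psi(r+t)$, so $\tilde b\ge2b$ and $\tilde b''\ge b''$. We claim that, for almost every $r'$ with $|r-r'|\le s/(18J)$,
$$b_k''(r')\le\tilde b''(r')\le s+5184\,\frac{J^2}{s^2}\,(\tilde b-b)(r).\tag{4.4}$$
If $\tilde b''(r')\ne0$, let $l$ be the first index with $\rho_lr'+t>0$. Then $r'>s/3$ and $\tilde b''(r')\le6\cdot2^{-l}$. For $l=J$ this is at most $s$. For $l<J$,
$$\rho_{l+1}r+t\ge r'/J-3|r-r'|\ge s/(6J).$$
The term $l+1$ then gives $2(\tilde b-b)(r)\ge\tilde b(r)\ge2^{-l}s^2/(432J^2)$. This proves (4.4).

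Now put $r=S(y_{k+1}-u)$. The difference between $f_{k+1}(y_{k+1})$ and the affine terms in (4.1) is at most
$$\int\Big[D_{b_k}(r,r-\Delta)-\frac{S(d_k^2)}{2q}(\tilde b-b)(r)\Big]+\frac s2\int\Delta^2 .$$
Where $t\ge-s$, the bracket is at most $\frac32\Delta^2=\frac32a\Delta^2$.

For large $C_1$ we have $4/n\le s/(18J)$ and $5184J^2\theta^2\le1/(2q)$. Where $t<-s$, the bracket is therefore at most $\frac s2\Delta^2$, by (4.2) and (4.4). The total is at most
$$\tfrac32\int a\Delta^2+s\int\Delta^2\le\tfrac12\|y_{k+1}-x_k\|_H^2.\qquad∎$$

The next proof uses the amortization idea of [10], together with the log-determinant potential of Byrd and Nocedal [3].

**Lemma 4.3.** *A phase can be carried out with $\zeta=n^{-4}$ using $O(n\log^2n)$ queries.*

*Proof.* We have
$$\begin{aligned}\nabla f_k(y)={}&S^*\Big[(1-W_k)(Sy-c)_++W_k\sum_lw_l\big(S(u+\rho_l(y-u))-c\big)_+\Big]\\&-\gamma\mu+s\nabla F(y+4se).\end{aligned}$$
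This is $O(1)$ in the maximum norm on $K$. Both $W_k$ and $1-W_k$ have the form $Sh$ with $\|h\|_\infty\le1$. By Lemma 2.4, step 2 takes $O(\log^2n)$ queries. It remains to implement step 3.

*A model of $H$.* Write $S^*aS=\nu+A$, where $\nu=S^*a$ is the diagonal part. Two queries give a vector $\hat\nu\ge0$ within $O(\eta/s)$ of $\nu$. Put
$$\Gamma=4(\hat\nu+s),\qquad H'=\Gamma+4A.$$
Then $\|H-H'\|=O(\eta/s)$, and both $\Gamma$ and $H'$ have spectrum in $[s,13]$. For $\|p\|_\infty\le2$, Lemma 2.4 provides a vector within $\epsilon$ of both $Hp$ and $H'p$, where $\epsilon$ is a fixed multiple of $\eta/s$. We call it a *measurement at $p$*. It costs $O(\log n)$ queries.

For positive definite self-adjoint $X,Y$ let
$$\mathcal D(X,Y)=\sum_i(\lambda_i-1-\log\lambda_i),$$
where the $\lambda_i$ are the eigenvalues of $Y^{-1}X$. This is the Bregman divergence of $-\log\det$. The eigenvalues of $\Gamma^{-1}H'$ are at least $s/13$. Writing $\hat\nu=(\hat\nu_1,\hat\nu_2)$, and likewise for $\nu$, they satisfy
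$$\sum_i(\lambda_i-1)^2=2\int\frac{a^2}{(\hat\nu_1+s)\otimes(\hat\nu_2+s)}\le\frac2s\int_{\Omega_1}\frac{\nu_1}{\hat\nu_1+s}\le\frac2s .$$
Hence $\mathcal D(H',\Gamma)=O(s^{-1}\log n)=O(n)$, independently of $N$ and $M$.

Consider the self-adjoint operators $X$ with spectrum in $[s,13]$ for which $Xp$ is within $\epsilon$ of the measurement at $p$, for all measurements made so far in the phase. They form a compact convex set containing $H'$. The *model* is the minimizer of $\mathcal D(\cdot,\Gamma)$ on this set.

The sets decrease. By the optimality condition and the three-point identity, consecutive models $X,X^+$ satisfy
$$\mathcal D(X,\Gamma)+\mathcal D(X^+,X)\le\mathcal D(X^+,\Gamma)\le\mathcal D(H',\Gamma).$$
Call an update *large* if $X^{-1}X^+$ has an eigenvalue outside $[3/4,5/4]$. A large update has $\mathcal D(X^+,X)\ge1/40$, so the whole phase contains $O(n)$ of them.

*Computing a step.* Let $p(X)$ be the minimizer in step 3 with $X$ in place of $H$. Adding the optimality conditions for $X$ and $X'$ gives
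$$\|p(X')-p(X)\|_{X'}\le\|(X'-X)p(X)\|_{X'^{-1}}.\tag{4.5}$$
Let $X_0$ be the current model. For $j=0,1,\dots$, make a measurement at $p^j=p(X_j)$ and update the model to $X_{j+1}$. Stop when
$$\varrho_j:=\|(X_{j+1}-X_j)p^j\|_{X_{j+1}^{-1}}\le4\epsilon/\sqrt s.$$

We always have $\varrho_j=O(s^{-1/2})$. For $j\ge1$, both $X_j$ and $X_{j+1}$ fit the measurement at $p^{j-1}$, so $\|(X_{j+1}-X_j)p^{j-1}\|\le2\epsilon$. If the update is not large, this and (4.5) imply
$$\varrho_j\le\tfrac13\|p^j-p^{j-1}\|_{X_j}+2\epsilon/\sqrt s\le\tfrac13\varrho_{j-1}+2\epsilon/\sqrt s.$$
Thus the loop stops after $O(\log n)$ consecutive updates that are not large. The $n$ loops together therefore make $O(n\log n)$ measurements.

At termination, $\|(H-X_j)p^j\|\le2\epsilon+\sqrt{13}\,\varrho_j$. By (4.5) with $X'=H$,
$$\|p(H)-p^j\|=O(\epsilon s^{-3/2})=O(\eta n^{5/2})\le n^{-4}.$$
Clipping $p^j$ gives $d_k$. ∎

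It remains to control the distance to $u^*$ in the successive metrics. For $u\in K$ and $t=Su-c$, put
$$\Lambda(u)=s^2\int_{\{t>-2s\}}(t-t^*)^2 .$$

**Proposition 4.4.** *The function $V=E+\theta\Lambda$ satisfies $V(u')\le\frac{12}{13}V(u)+O(s^3)$.*

*Proof.* Abbreviate $E=E(u)$ and $\Lambda=\Lambda(u)$, and take $v=u+\frac13(u^*-u)$. Convexity gives $E(v)\le E$. By (2.2), the last term of $f_0$ is at most $\omega:=2sE+16s^3$ at both $u$ and $v$. Thus $f_0(u)\le E+\omega$. From $\tilde b(r/3)\le b(r)/3$ we also get
$$f_0(v)\le E+\tfrac13\Big(\langle\nabla F(u),u^*-u\rangle+\int b(S(u^*-u))\Big)+\omega=\tfrac23E+\omega.$$
Moreover, $\|v-u\|^2_{H+s}\le\Lambda/s^2+5s$. Dividing the inequality of Lemma 4.1 by $n+k$ yields
$$f_k(y_k)+\frac1{2n}\sum_{j<k}D_{f_j}(v,x_j)\le\Big(1+2s-\frac k{6n}\Big)E+\theta^2\Lambda+O(s^3).\tag{4.6}$$
We average over $k$ and use $f_k(y_k)\ge E(y_k)$ to obtain
$$E(u')\le\big(\tfrac{11}{12}+2s\big)E+\theta^2\Lambda+O(s^3).\tag{4.7}$$

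Next we use the Bregman terms in (4.6). Put $t'=Su'-c$ and $t^v=Sv-c$. The last term of $f_j$, together with (2.1), gives
$$D_{f_j}(v,x_j)\ge s\int(Sx_j-c+4s)_+\,(t^v+4s)_- .$$
By (4.2), $Sx_j\ge Sy_{j+1}-s$. Convexity of the positive part then shows that the average of $(Sx_j-c+4s)_+$ over $j<n$ is at least $(t'+3s)_+$. So (4.6) with $k=n$ implies
$$s^2\int_{\{t'>-2s\}}(t^v+4s)_-=O(E+\theta^2\Lambda+s^3).\tag{4.8}$$

Where $t^*<0$, we have
$$t^*_-=2t-3t^v\le2|t_+-t^*_+|+3(t^v+4s)_-+12s.$$
Consequently, on $\{t'>-2s\}$,
$$|t'-t^*|\le|t'_+-t^*_+|+2|t_+-t^*_+|+3(t^v+4s)_-+14s.$$
Also $|t'-t^*|=|S(u'-u^*)|\le4$. Integrate, and apply (2.2), (4.7), (4.8) and the inequality $s^2\sqrt{2x}\le x+s^4$. This gives
$$\Lambda(u')=O(E+\theta^2\Lambda+s^3).$$
Together with (4.7),
$$V(u')\le\big(\tfrac{11}{12}+2s+O(\theta)\big)E+O(\theta)\,\theta\Lambda+O(s^3).$$
The claim follows, since $s$ and $\theta$ are small. ∎

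*Proof of Theorem 3.1, part 3.* Start at $u=0$, where $V=O(1)$. By Proposition 4.4, $O(\log n)$ phases give
$$E=O(s^3)=O(n^{-3}\log^6n).$$
By Lemma 4.3 they use $O(n\log^3n)$ queries. Choose $n$ as the integer part of a small multiple of $T/\log^3T$. If $T$ is below an absolute constant, the output zero suffices. ∎

**Remark 4.5.** With exact gradients, both methods are symmetric. Their operations are coordinatewise, except for the minimizations in Lemma 4.3. These have unique solutions and are invariant under exchanging two indistinguishable indices. So $\min\{T^{-3},\gamma/T\}$ is also the optimal dimension-free rate, up to logarithms, among symmetric methods with exact gradients.
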